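# High-dimensional Markov-switching VARs with martingale difference errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study Markov-switching vector autoregressions whose errors have conditional mean zero and an otherwise unspecified conditional law. Suppose that the regressors have a density and that the transition matrix is irreducible and nonsingular. We show that an $M$-regime model is globally identified, among all models with at most $M$ regimes, if any two regimes differ by a coefficient matrix of rank greater than $M(M-1)$. Rank $2M-2$ is not enough, so for two regimes the exact threshold is three. We then construct an estimator for systems with $D$ regressors, of which at most $k$ enter each equation. Under mixing, moment, density and sample size conditions, and a quantitative rank condition on a fixed number of equations, it estimates every equation at the rate $\sqrt{k\log(DT)/T}$. It also selects the relevant coefficients when they exceed a multiple of this rate. The dimension may far exceed the sample size $T$, and the regime path need not be recoverable. The estimator requires a global search.

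*Key words:* high-dimensional time series, Markov regime-switching, identification, conditional heteroskedasticity, variable selection.

## 1. Model

This paper concerns the Markov-switching vector autoregression (MS-VAR)
$$y_t=A(S_t)X_t+\varepsilon_t,\qquad X_t=(1,z_{t-1}^\top,\dots,z_{t-p}^\top)^\top\in\mathbb R^D,\qquad t\in\mathbb Z. \tag{1}$$
Here $y_t\in\mathbb R^d$, the integrable vector $z_t$ stacks $y_t$ and any exogenous variables, and $p\ge1$. The regime $S_t\in\{1,\dots,M\}$ is latent. For some filtration $(\mathcal F_t)$ to which $(S_t,z_t)$ is adapted, and some transition matrix $P$, we assume
$$\Pr(S_t=j\mid\mathcal F_{t-1})=P_{S_{t-1}j},\qquad E[\varepsilon_t\mid\mathcal F_{t-1},S_t]=0. \tag{2}$$
The scale, correlation and shape of the errors may depend on the regime and on the whole past. When $M=1$, condition (2) is the usual justification for least squares.

Maung (2021) asks whether a large sparse MS-VAR can be recovered when neither the sparsity pattern nor the regimes are known. That paper extends the Lasso theory of Kock and Callot (2015) for linear VARs, but has to replace least squares by a correctly specified likelihood. Its conditions include local concavity and $o(T^{1/4})$ nonzero parameters in the whole system. Later work also specifies the error density. Chavez-Martinez et al. (2023) study penalized likelihood, and Li, Safikhani and Shojaie (2022) analyze a locally initialized EM algorithm with spherical Gaussian errors.

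The density matters more here than in a linear VAR. It determines how dates are assigned to regimes, and under a wrong density maximum likelihood converges only to pseudo-true values (Pouzo, Psaradakis and Sola, 2022). Consider the application in Maung (2021), which follows Henkel, Martin and Nardari (2011) in asking which variables predict stock returns in which regime. All fifteen fitted variances are higher in the recession regime. One would also see this if the fitted regimes merely tracked a common volatility. We therefore ask whether regimes in the coefficients can be learned from (2) at all.

The answer depends on how many equations switch.

1. **Identification (Theorem 1).** Let the regressors have a density and let $P$ be irreducible and nonsingular. If all pairwise differences of the $A(s)$ have rank above $M(M-1)$, then the smallest possible number of regimes is $M$. The coefficients, $P$ and the filtered probabilities of an $M$-regime model are then unique up to labels.
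2. **A rank condition is needed (Theorem 2).** At rank $2M-2$, two models with disjoint sets of relevant predictors can generate the same data. With two regimes, rank three suffices and rank two does not.
3. **Estimation (Theorem 3).** Under the mixing, moment, density, rank and sample size conditions of Section 4, all $d$ equations can be estimated at the rate $\sqrt{k\log(DT)/T}$. Up to the form of the logarithm, this is the minimax rate with observed regimes and Gaussian errors. With two regimes, three switching equations suffice given twenty finite moments, and nine suffice given eight.

Existing identification results rest on other assumptions. Nonparametric results for hidden Markov models use conditional independence of the observations given the regimes (Allman, Matias and Rhodes, 2009; Gassiat, Cleynen and Robin, 2016). For switching autoregressions, Balsells-Rodas et al. (2026) and Hulsman, Balsells-Rodas and Magliacane (2026) restrict the transition densities, chiefly to Gaussian or exponential families.

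Closest in aim are Boubacar Maïnassara, Bra and Rabehasaina (2026). They treat a univariate switching autoregression driven by weak white noise that is independent of the chain. Assuming that a Jacobian has full rank, they obtain a locally consistent and asymptotically normal moment estimator. Their error condition and ours are not nested. We know of no earlier global identification theorem under (2), and of no high-dimensional rate without a specified error density.

Section 2 constructs the estimator, Section 3 treats identification, and Section 4 gives the rate. Section 5 concludes. The proofs are in the appendix.

## 2. Problem formulation

### 2.1 Notation and sparsity

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_a$ for the $L^a$ norm. The coordinate vectors of $\mathbb R^M$ are $e_s$, and $\mathbf 1$ is their sum. Let $Z_t$ be $X_t$ without its constant, and let $\mathcal I_t=\sigma(z_u:u\le t)$ be the observed history.

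Row $i$ of $A(s)$ is $a_i(s)^\top$, and a subscript $I$ selects the rows in a set $I$. A *contrast* of matrices $B(1),\dots,B(M)$ is a combination $B[u]=\sum_su_sB(s)$ with $\mathbf 1^\top u=0$.

Sparsity is imposed equation by equation. For a constant $K\ge1$, let
$$\mathcal B=\{b\in\mathbb R^D: b\text{ has at most }k\text{ nonzero entries and }|b|\le K\}.$$
Fix $M\ge2$, a moment order $\nu$ and a rank $r$ given by one of
$$(\nu,r)=(20,\ M^2-M+1)\qquad\text{or}\qquad(\nu,r)=(8,\ M^2+M+3), \tag{3}$$
and an integer $m\ge r$. Let $\Theta$ be the set of triples $\theta=(I,B,Q)$ with the following properties.

- $I$ is a set of $m$ equations, and $B(1),\dots,B(M)$ are $m\times D$ matrices with rows in $\mathcal B$.
- In every contrast $B[u]$, the block of columns multiplying $z_{t-1}$ has $r$-th singular value at least $|u|/K$.
- $Q$ is a transition matrix with entries at least $1/K$ and $|Q^{-1}|\le K$.

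The stationary distribution of $Q$ is denoted by $\mu(Q)$.

### 2.2 Unbiased regime indicators

For $\theta\in\Theta$, put $G(x)=[B(1)x,\dots,B(M)x]$. If $B=A_I$, then
$$y_{I,t}=G(X_t)e_{S_t}+\varepsilon_{I,t}.$$
At each date this is a cross-sectional regression whose coefficient vector is the regime indicator. We estimate that vector date by date, in the manner of Fama and MacBeth (1973) and of random coefficient panels (Chamberlain, 1992; Graham and Powell, 2012).

We need a family of generalized least squares versions. A *weighting* $\omega$ consists of a number $\lambda\ge0$ and $m\times D$ matrices $E(1),\dots,E(M)$ that vanish outside a common set of at most $2Mmk+1$ columns. Put
$$U(x)=[E(1)x,\dots,E(M)x],\qquad\Omega(x)=I_m+\lambda^2\,\frac{U(x)U(x)^\top}{|U(x)|^2},$$
with $\Omega=I_m$ when $U=0$. Define
$$w_t(\theta,\omega)=\arg\min_{\mathbf 1^\top w=1}\ \big(y_{I,t}-G(X_t)w\big)^\top\Omega(X_t)^{-1}\big(y_{I,t}-G(X_t)w\big).$$
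Let $R$ have orthonormal columns spanning $\mathbf 1^\perp$, and let $G_0=GR$. For every $c$ with $\mathbf 1^\top c=1$,
$$w_t=c+H_\lambda(X_t)\big(y_{I,t}-G(X_t)c\big),\qquad H_\lambda=R(G_0^\top\Omega^{-1}G_0)^{-1}G_0^\top\Omega^{-1}. \tag{4}$$
We set $w_t=0$ if $G_0(X_t)$ lacks full column rank.

Since $w_t$ depends on $\varepsilon_t$, it is not a valid regression weight for date $t$. We use the next date and undo one transition:
$$W_t(\theta,\omega)=(Q^\top)^{-1}w_{t+1}(\theta,\omega).$$
If $B=A_I$, $Q=P$ and $w_{t+1}$ is integrable, then (2) and (4) give
$$E[W_t\mid\mathcal F_t]=e_{S_t}.$$
The entries of $W_t$ may be negative, and they do not classify dates consistently. They can nevertheless replace the regime dummies in moments of the data up to date $t$.

### 2.3 A two-stage estimator

We use two kinds of moment function. The first compares three consecutive indicators with the law of the chain:
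$$\psi_t=\frac{w_{t-1,i}(\theta,\omega_1)\,w_{t,j}(\theta,\omega_2)\,w_{t+1,l}(\theta,\omega_3)-\mu_i(Q)Q_{ij}Q_{jl}}{(1+\lambda_1)(1+\lambda_2)(1+\lambda_3)},\qquad i,j,l\le M. \tag{5}$$
The second is a least squares normal equation for equation $i$ in regime $s$:
$$\psi_t=\frac{W_{t,s}(\theta,\omega)\,(y_{it}-b^\top X_t)\,v^\top X_t}{1+\lambda}. \tag{6}$$
Here $b\in\mathcal B$, and $v$ is a unit vector with at most $2k$ nonzero entries.

Let $\Psi(\theta)$ contain all functions (5), and all functions (6) in which $i\in I$ and $b$ is the corresponding row of $B(s)$. Every weighting is included. At the true parameter all weightings are valid. At a false parameter, a suitable weighting treats the specification error as noise, which exposes the mistake.

Given $(X_t,y_t)$ for $t=1,\dots,T$, choose an integer $J$ and put $n=\lfloor T/(2J)\rfloor$. Starting at $t=2$, form $J$ blocks of $n$ dates separated by gaps of $n$ dates. Let $\operatorname{med}(\psi)$ be the median of the $J$ block averages of $\psi_t$. This median of means protects against heavy tails (Lugosi and Mendelson, 2019).

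**Stage 1.** Choose $\hat\theta=(\hat I,\hat B,\hat P)\in\Theta$ to minimize $\sup_{\psi\in\Psi(\theta)}|\operatorname{med}(\psi)|$.

**Stage 2.** For each $i\le d$ and $s\le M$, choose $\hat a_i(s)$ to minimize $\sup_v|\operatorname{med}(\psi)|$ over $b\in\mathcal B$, where $\psi$ is (6) with $\theta=\hat\theta$ and $\lambda=0$.

In both stages, any point whose criterion is within $1/T$ of the infimum may be used.

## 3. Identification

Call $(M,A,P)$ a *representation* of the law of $(z_t)$ if some process with that law satisfies (1) and (2) with these parameters. Different representations may use different regime processes and filtrations. The regressor vector $X_t$ is held fixed.

**Theorem 1.** *Suppose that $Z_t$ has a Lebesgue density for every $t$. Let $(M,A,P)$ be a representation with $P$ irreducible and nonsingular, and with*
$$\operatorname{rank}\big(A(s)-A(s')\big)>M(M-1)\qquad\text{for all }s\ne s'. \tag{7}$$
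*If $(M',B,Q)$ is any representation with $M'\le M$, then $M'=M$. After the regimes are relabelled, $B=A$, $Q=P$, and the two representations have the same filtered probabilities $\Pr(S_t=s\mid\mathcal I_t)$.*

No rank or nonsingularity condition is placed on the rival representation. The theorem needs neither stationarity nor sparsity, and only first moments. Because the filter is identified, so is the joint law of $S_t$ and the observed history. The regime-specific covariance matrices and predictive $R^2$ are therefore identified whenever they exist.

Some condition on $P$ is unavoidable: if its rows are equal, the process is also a linear VAR with martingale difference errors. The restriction $M'\le M$ is needed because a regime can always be split in two. The next result concerns (7).

**Theorem 2.** *Let $M\ge2$, and let $P$ be a nonsingular transition matrix with positive entries. There is a stationary process $y_t$, with a density and all moments finite, that has two representations $(M,A,P)$ and $(M,B,P)$ with one lag and no exogenous variables, such that:*

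1. *the contrasts $A[u]$ and $B[u]$ have rank $2M-2$ for all $u\neq0$ with $\mathbf 1^\top u=0$;*
2. *no regressor that is relevant in some regime of $A$ is relevant in any regime of $B$.*

Thus the smallest rank that guarantees identification lies between $2M-1$ and $M^2-M+1$. For $M=2$ it equals three.

The construction also works with a single switching equation. Under (2) alone, one predictive regression need not reveal which predictors matter in which regime. This is a reason to prefer large MS-VARs that is separate from omitted variable bias.

## 4. Asymptotic theory

We hold $M$, $m$ and $K$ fixed. The quantities $d$, $D$, $p$, $k$ and the mixing time $\tau$ below may grow with $T$.

### 4.1 Regularity conditions

**(A1)** The process $(S_t,X_t,y_t)$ is strictly stationary, with $\beta$-mixing coefficients $\beta(j)\le e^{1-j/\tau}$ for some $\tau\ge1$.

**(A2)** $a_i(s)\in\mathcal B$ for all $i$ and $s$.

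**(A3)** For some set $I^*$ of $m$ equations, $\theta^*=(I^*,A_{I^*},P)$ belongs to $\Theta$.

**(A4)** For all $i$ and all unit vectors $v$, we have $\|\varepsilon_{it}\|_\nu\le K$, $\|v^\top X_t\|_\nu\le K$ and $\|v^\top X_t\|_2\ge1/K$.

**(A5)** For every conformable matrix $V$ with at most $2Mm$ orthonormal rows: (i) $VZ_t$ has a density bounded by $K$; (ii) given $\mathcal I_{t-1}$, $Vz_t$ has a conditional density bounded by $K$.

**Remarks.** The set $I^*$ need not be known, and the other $d-m$ equations may switch or not. Since $m$ is fixed, (A3) allows the separation between regimes to stay bounded, so that every classifier may misdate a positive fraction of the sample. For $M=2$, it suffices that $r$ equations have a diagonal first-lag block whose entries change across regimes by at least $\sqrt2/K$.

Condition (A3) is stronger than (7), since it concerns all contrasts and only the first lag. With $\nu=20$, however, it asks for the same rank. When $p=1$, (A5)(i) follows from (A5)(ii).

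For an example, take a VAR(1) without intercept whose matrices have operator norms bounded away from one, and let $\varepsilon_t=h_t\zeta_t$ with $\zeta_t$ i.i.d. standard normal. Let the common volatility $h_t$ be a stationary, geometrically $\beta$-mixing Markov chain, bounded away from zero and with $\nu$ moments. Take $S$, $h$ and $\zeta$ independent. The data are Gaussian given $(S,h)$, which yields (A4) and (A5). For (A1), couple two copies of $(S,h)$, let the two paths contract under common shocks, and then couple the last Gaussian shock. This gives $\beta(j)\le C\sqrt d\,e^{-cj}$, so $\tau$ may be taken of order $\log d$.

### 4.2 Asymptotic results

**Theorem 3.** *Assume (A1)–(A5). There are constants $C_0$ and $C_1$, depending only on $(M,m,K)$, with the following property. If*
$$J\ge C_0\,k\log(DT)\qquad\text{and}\qquad T\ge C_0\,J\tau\log T,$$
*then, with probability at least $1-1/T$ and after one relabelling of the regimes, both statements below hold.*

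1. *The estimates satisfy*
$$\max_{i\le d,\ s\le M}|\hat a_i(s)-a_i(s)|+|\hat P-P|\le C_1\sqrt{J/T}.$$
2. *If $\eta_T\ge C_1\sqrt{J/T}$ and every nonzero coefficient exceeds $2\eta_T$ in absolute value, then*
$$\{(i,j,s):|\hat a_{ij}(s)|>\eta_T\}=\{(i,j,s):a_{ij}(s)\ne0\}.$$

Taking $J$ of order $k\log(DT)$ gives the rate $\sqrt{k\log(DT)/T}$. The required sample size is linear in $k\tau$ up to logarithms. The total number of nonzero coefficients may exceed $T$.

The model class contains $k$-sparse Gaussian regressions on independent Gaussian exogenous variables. For these the minimax error is of order $\sqrt{k\log(D/k)/T}$ even if the regimes are observed (Raskutti, Wainwright and Yu, 2011). The rate is therefore optimal whenever $\log(DT)$ and $\log(D/k)$ have the same order. In that range, hiding the regimes and dropping the error model together cost only a constant factor in the rate.

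## 5. Concluding remarks

When enough equations share a Markov regime with a nonsingular transition matrix, the conditional mean restriction behind least squares identifies an MS-VAR with continuously distributed regressors. For two regimes, the rank needed is exactly three. Under the conditions of Section 4, the same restriction supports estimation at the sparse regression rate and consistent variable selection.

Several questions remain open. We do not know the exact rank threshold for $M\ge3$. The constants in Theorem 3 come from a compactness argument and are not explicit. The estimator searches over supports and weightings, and we give no efficient algorithm for it. We also do not derive its limiting distribution.

## Appendix A. Proofs for Section 3

A conditional mean reveals only how a coefficient matrix acts on the current $X_t$. The first lemma limits what can be hidden in this way. It belongs to the theory of locally linearly dependent operators; related rank bounds are given by Brešar and Šemrl (1999), Meshulam and Šemrl (2002) and de Seguins Pazzis (2013).

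**Lemma 1.** *Let $\mathcal E$ be a linear space of real matrices of dimension $q\le2M-1$. There are a subspace $\mathcal E_0\subset\mathcal E$ and a nonzero homogeneous polynomial $g$ such that:*

1. *if $E\in\mathcal E$, $g(x)\ne0$ and $Ex=0$, then $E\in\mathcal E_0$;*
2. *every matrix in $\mathcal E_0$ has rank at most $M(M-1)$.*

*Proof.* Assume $q\ge1$ and take a basis $E_1,\dots,E_q$. Let $g$ be a minor of $[E_1x,\dots,E_qx]$ of the largest order that is not identically zero. Cramer's rule gives a polynomial map $\Phi(x,a)\in\mathcal E$, linear in $a$, such that $\Phi(x,\cdot)$ has image $\{E\in\mathcal E:Ex=0\}$ whenever $g(x)\ne0$. In particular, $\Phi(x,a)x=0$ identically. Let $Y$ be the image of $\Phi$ and let $\mathcal E_0$ be its span. This proves part 1.

For part 2, suppose $Y\ne\{0\}$. Let $h\ge1$ be the largest rank in $Y$, attained at $E=\Phi(x,a)$, and let $\mathcal T$ be the image of the derivative of $\Phi$ there. Differentiating $\Phi(x,a)x=0$ with respect to $x$ in a direction $v$ gives $Ev=-(\partial_v\Phi)x$. So the map $F\mapsto Fx$ has rank at least $h$ on $\mathcal T$. Its kernel contains $E$, which lies in $\mathcal T$ because $\Phi$ is linear in $a$. Hence $h+1\le\dim\mathcal T\le q$.

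Let $Y_j$ be the Zariski closure of the set of sums of $j$ elements of $Y$. These sets increase with $j$, and $\dim Y_1\ge h+1$. Each is irreducible, being the closure of a polynomial image of a Euclidean space.

If $Y_{j+1}=Y_j$, then $Y_j+Y\subset Y_j$. Since $Y$ is closed under scalar multiplication, this forces $Y_j=\mathcal E_0$. Otherwise $\dim Y_{j+1}>\dim Y_j$, because a proper algebraic subset of an irreducible real algebraic set has smaller dimension (Bochnak, Coste and Roy, 1998, Section 2.8). It follows that $Y_{q-h}=\mathcal E_0$.

A sum of $q-h$ elements of $Y$ has rank at most $h(q-h)\le\lfloor q^2/4\rfloor\le M(M-1)$. A bound on rank passes to the Zariski closure. ∎

Since $g$ is homogeneous, $g(1,\cdot)$ is a nonzero polynomial. So $g(X_t)\ne0$ almost surely whenever $Z_t$ has a density.

### A.1 Proof of Theorem 1

We study the linear relations between the two filters. The use of invariant subspaces is modelled on the realization theory of hidden Markov chains (Ito, Amari and Kobayashi, 1992).

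Let $\pi_t\in\mathbb R^M$ and $\pi'_t\in\mathbb R^{M'}$ be the filtered probabilities. Both are functions of the observed history, so they can be placed on one probability space. The predicted probabilities are $p_t=P^\top\pi_{t-1}$ and $p'_t=Q^\top\pi'_{t-1}$. By (2),
$$E[\pi_{t,s}\mid\mathcal I_{t-1}]=p_{t,s},\qquad E[\pi_{t,s}\,y_t\mid\mathcal I_{t-1}]=p_{t,s}A(s)X_t, \tag{A.1}$$
and likewise for the second representation.

Apply Lemma 1 to the span $\mathcal E$ of the matrices $A(s)-A(1)$ and $B(s)-A(1)$. By (7), no difference $A(s)-A(s')$ with $s\ne s'$ lies in $\mathcal E_0$. So some linear functional $f$ on $\mathcal E$ vanishes on $\mathcal E_0$ and on none of these differences. Put
$$F=\operatorname{diag}\big(f(A(s)-A(1))\big),\qquad F'=\operatorname{diag}\big(f(B(s)-A(1))\big).$$
The diagonal entries of $F$ are distinct. Define the linear space
$$\mathcal L=\{(u,u'):u^\top\pi_t=u'^\top\pi'_t\text{ a.s. for all }t\},$$
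which contains $(\mathbf 1,\mathbf 1)$.

Let $(u,u')\in\mathcal L$. The first identity in (A.1) gives $u^\top p_t=u'^\top p'_t$, so $(Pu,Qu')\in\mathcal L$. The second shows that
$$E_t=\sum_su_sp_{t,s}A(s)-\sum_su'_sp'_{t,s}B(s)$$
satisfies $E_tX_t=0$. The signed weights in $E_t$ sum to zero, so $E_t\in\mathcal E$. By Lemma 1, $f(E_t)=0$ almost surely. This reads $(Fu)^\top p_t=(F'u')^\top p'_t$, so $(PFu,QF'u')\in\mathcal L$.

Let $\mathcal L_0=\{u:(u,0)\in\mathcal L\}$, and let $\mathcal L_1$ be the projection of $\mathcal L$ on its first component. Both are invariant under $P$ and $PF$. As $P$ is nonsingular, both are invariant under $F$, so both are spanned by coordinate vectors. Since $\mathbf 1\in\mathcal L_1$, we get $\mathcal L_1=\mathbb R^M$. By irreducibility every regime has positive probability at some date, so $\mathcal L_0=\{0\}$.

Thus $M\le\dim\mathcal L\le M'$. Hence $M'=M$, and $\mathcal L$ is the graph $u'=Nu$ of an invertible matrix $N$ with
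$$N\mathbf 1=\mathbf 1,\qquad NP=QN,\qquad NPF=QF'N.$$
Then $Q$ is invertible and $NF=F'N$. So $F'$ has the same distinct eigenvalues as $F$, and $N$ maps coordinate axes to coordinate axes. Because $N\mathbf 1=\mathbf 1$, it is a permutation matrix.

Relabel so that $N$ is the identity. Then $Q=P$ and $\pi'_t=\pi_t$, and (A.1) gives $p_{t,s}(A(s)-B(s))X_t=0$. For some $t$ we have $p_{t,s}>0$ with positive probability. Since $Z_t$ has a density, $A(s)=B(s)$. ∎

### A.2 Proof of Theorem 2

**Construction.** Let $S_t$ and $S'_t$ be independent stationary chains with transition matrix $P$. Let $\zeta_t,\zeta'_t\in\mathbb R^M$, $\eta_t\in\mathbb R^{2M-2}$ and $\Xi_t\in\mathbb R^{(2M-2)\times(2M-1)}$ have i.i.d. standard normal entries, independent of the chains and of each other. Define signals and predictions by
$$o_t=e_{S_t}+\zeta_t,\quad o'_t=e_{S'_t}+\zeta'_t,\quad c_t=E[e_{S_{t+1}}\mid o_u,\,u\le t],\quad c'_t=E[e_{S'_{t+1}}\mid o'_u,\,u\le t].$$
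The entries of $c_t$ and $c'_t$ are at least $\min_{ij}P_{ij}$. So the vector
$$\alpha_t=(c_{t,1},\dots,c_{t,M},-c'_{t,1},\dots,-c'_{t,M-1})^\top/c'_{t,M}$$
is bounded, and its entries sum to one. Split the $2M$ columns of $[\Xi_t,\ \Xi_t\alpha_t]$ into the first $M$, called $V_t$, and the last $M$, called $V'_t$. By construction,
$$V_tc_t=V'_tc'_t. \tag{A.2}$$
Let $y_t$ consist of the entries of $V_t$, $V'_t$ and
$$u_t=V_{t-1}o_t+V'_{t-1}o'_t-V_{t-1}c_{t-1}+\eta_t.$$
This process is stationary and has all moments.

**The two representations.** Let $\mathcal F_t$ be generated by $S,o,o',\Xi,\eta$ up to date $t$. The first part of (2) holds for $S$. Given $(\mathcal F_{t-1},S_t)$, the means of $o_t$ and $o'_t$ are $e_{S_t}$ and $c'_{t-1}$, while $V_t$ and $V'_t$ have mean zero. By (A.2),
$$E[u_t\mid\mathcal F_{t-1},S_t]=V_{t-1}e_{S_t}.$$
So (1) and (2) hold when $A(s)$ places column $s$ of $V_{t-1}$ in the equations for $u_t$ and is otherwise zero. The contrast with weights $v\ne0$ maps the regressors to $V_{t-1}v$, and has rank $2M-2$.

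By (A.2), the definition of $u_t$ is symmetric in the two chains. Using $S'$ in place of $S$ in the filtration gives a second representation, in which $B(s)$ selects column $s$ of $V'_{t-1}$. The two use disjoint sets of regressors.

**Density.** Given the signals up to date $t$, the log odds of $S_t=s$ against $S_t=M$ are $\log(c_{t-1,s}/c_{t-1,M})+o_{t,s}-o_{t,M}$. These $M-1$ variables have a joint density. Since $P$ is nonsingular, $c_t$ has a density on the simplex, and so has its independent copy $c'_t$.

The map $(c_t,c'_t)\mapsto\alpha_t$ has a smooth inverse, because the first $M$ entries of $\alpha_t$ sum to $1/c'_{t,M}$. So $\alpha_t$ has a density on the hyperplane $\mathbf 1^\top\alpha=1$. The columns of $\Xi_t$ are almost surely affinely independent, and then $\alpha\mapsto\Xi_t\alpha$ is an affine bijection from this hyperplane to $\mathbb R^{2M-2}$. As $\Xi_t$ is independent of $\alpha_t$, the pair $(V_t,V'_t)$ has a density. The independent noise $\eta_t$ then gives $y_t$ a density. ∎

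## Appendix B. Proofs for Section 4

We assume (A1)–(A5). Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(M,m,K)$. Put $\gamma=100/49$, and define
$$\rho(\theta)=\min\Big\{\max_s|B(s)-A_I(s)|+|Q-P|\Big\},$$
where the minimum is over labellings of the true regimes.

We first record two facts. Suppose $G_0$ has full column rank and $U\neq0$. By the Gauss–Markov theorem, $H_\lambda$ minimizes $|H|^2+\lambda^2|HU|^2/|U|^2$ subject to $HG_0=R$. Comparing it with $H_0$, and using $|H_0|\le|H_\lambda|$, gives
$$|H_\lambda|\le(1+\lambda)|H_0|,\qquad|H_\lambda U|\le|H_0U|. \tag{B.1}$$
If the ranges of $G_0$ and $U$ meet only at zero, some feasible $H$ has $HU=0$. Comparison with that $H$ gives
$$H_\lambda U\to0\quad\text{as }\lambda\to\infty. \tag{B.2}$$
Both displays are trivial if $U=0$.

Second, let $Y$ be $\mathcal F_{t-1}$-measurable and let $\varphi$ be any function. Whenever the product is integrable,
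$$E\big[Y\,H_\lambda(X_t)\varepsilon_{I,t}\,\varphi(S_t,S_{t+1},S_{t+2})\mid\mathcal F_{t-1}\big]=0. \tag{B.3}$$
Indeed, conditioning on $\mathcal F_t$ replaces $\varphi$ by a function of $S_t$, and (2) then applies.

**Lemma 2.** *For $\theta\in\Theta$, let $\sigma_t$ be the minimum of $1$ and the smallest singular value of $G_0(X_t)$. For any random variables $Y_1,Y_2,Y_3$,*
$$\Big\|\frac{Y_1Y_2Y_3}{\sigma_{t-1}\sigma_t\sigma_{t+1}}\Big\|_\gamma\le C\,\|Y_1\|_\nu\|Y_2\|_\nu\|Y_3\|_\nu.$$

*Proof.* Put $\kappa=3$ if $\nu=20$, and $\kappa=9$ if $\nu=8$. In both cases of (3),
$$r-(M-2)(1+3\kappa/\nu)\ge\kappa,\qquad 1/\kappa+3/\nu<1/\gamma.$$

For a unit vector $u\perp\mathbf 1$, the vector $B[u]X_t$ is the first-lag block times $z_{t-1}$, plus an $\mathcal I_{t-2}$-measurable term. Project it on the top $r$ left singular vectors of that block. Then (A5)(ii) gives
$$\Pr\big(|B[u]X_t|\le\eta\mid\mathcal I_{t-2}\big)\le C\eta^r.$$
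The event is $\mathcal I_{t-1}$-measurable, so these bounds multiply over distinct dates.

Take $\eta_1,\eta_2,\eta_3\in(0,1]$, and put $\eta=\eta_1\eta_2\eta_3$ and $L=\eta^{-\kappa/\nu}$. By (A4), $|G_0|\le L$ at all three dates except with probability $C\eta^\kappa$. The unit sphere of $\mathbf 1^\perp$ has an $(\eta_j/L)$-net with at most $C(L/\eta_j)^{M-2}$ points. If $\sigma\le\eta_j<1$ and $|G_0|\le L$ at some date, then a point $u$ of this net has $|B[u]X|\le2\eta_j$ at that date. Omitting the dates with $\eta_j=1$, a union bound gives
$$\Pr(\sigma_{t-1}\le\eta_1,\ \sigma_t\le\eta_2,\ \sigma_{t+1}\le\eta_3)\le C\eta^\kappa+C(L^3/\eta)^{M-2}\eta^r\le C\eta^\kappa.$$
Summing over dyadic $\eta_j$ bounds $(\sigma_{t-1}\sigma_t\sigma_{t+1})^{-1}$ in $L^a$ for each $a<\kappa$. Hölder's inequality finishes the proof. ∎

By (B.1), $|H_\lambda(X_t)|\le C(1+\lambda)/\sigma_t$. So Lemma 2 and (A4) bound all the products below in $L^\gamma$.

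The next lemma is the main step. It shows that the moment conditions detect every false parameter, in proportion to its distance from the truth and uniformly over the error laws.

**Lemma 3.** *For all $\theta\in\Theta$, we have $\sup_{\psi\in\Psi(\theta)}|E\psi_t|\ge c\,\rho(\theta)$.*

*Proof.* Suppose not. Then there is a sequence of models with the same $(M,m,K,\nu,r)$, and of parameters $\theta$, along which $\rho=\rho(\theta)>0$ and
$$\sup_{\psi\in\Psi(\theta)}|E\psi_t|=o(\rho). \tag{B.4}$$
We suppress the index of the sequence and pass to subsequences freely. Label the true regimes so as to attain the minimum in $\rho$. Note that $\rho$ is bounded, although it need not tend to zero. In this proof $C$ may depend on the subsequence, but not on any $\lambda$.

*Step 1: a weighting that removes the specification error.* Let $V$ have orthonormal rows spanning the slope parts of all rows of the $A_I(s)$ and $B(s)$. There are at most $2Mm$ such rows, and we may take their number to be constant. Regard $A_I(s)$ and $B(s)$ as acting on $\xi_t=(1,(VZ_t)^\top)^\top$, which preserves their nonzero singular values. Any $M$ matrices with $m$ rows acting on $\xi_t$ involve at most $2Mmk+1$ regressors, so they may be used in a weighting.

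Along a subsequence,
$$B(s)\to\bar B(s),\qquad\Delta(s):=\frac{A_I(s)-B(s)}{\rho}\to\bar\Delta(s),\qquad\xi_t\to\bar\xi\ \text{ in distribution}.$$
By (A5)(i) and the portmanteau theorem, the nonconstant part of $\bar\xi$ has a density. Every contrast $\bar B[u]$ with $u\ne0$ has rank at least $r>M(M-1)$.

Let $\mathcal D$ be the space of contrasts of $\bar B$. Apply Lemma 1 to $\mathcal E=\mathcal D+\operatorname{span}\{\bar\Delta(s)\}$. By the rank bounds, $\mathcal D\cap\mathcal E_0=\{0\}$, so $\mathcal D$ has a complement $\mathcal E_1\supset\mathcal E_0$ in $\mathcal E$. Write
$$\bar\Delta(s)=\sum_j\Gamma_{js}\bar B(j)+\bar E(s),\qquad\mathbf 1^\top\Gamma=0,\quad\bar E(s)\in\mathcal E_1.$$
Suppose $g(x)\ne0$ and $\bar B[u]x=Ex$ for some $E\in\mathcal E_1$. Then $\bar B[u]-E\in\mathcal E_0$, so $\bar B[u]\in\mathcal E_1$ and $u=0$. Let $\bar G_0$, $\bar U$ and $\bar H_\lambda$ be built from $\bar B$ and $\bar E$ as in Section 2.2. We have shown that, almost surely, $\bar G_0(\bar\xi)$ has full column rank and its range meets that of $\bar U(\bar\xi)$ only at zero.

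Now put $N=I_M+\rho\Gamma$ and $E(s)=\Delta(s)-\sum_j\Gamma_{js}B(j)$. The matrix $N$ is bounded, its columns sum to one, and $E(s)\to\bar E(s)$. Moreover,
$$A_I(s)=\sum_jN_{js}B(j)+\rho E(s).$$
Use the weighting $(\lambda,\bar E)$, and take $c=Ne_{S_t}$ in (4). This gives
$$w_t=Ne_{S_t}+H_\lambda(\xi_t)\varepsilon_{I,t}+\rho\,r_t,\qquad r_t=H_\lambda(\xi_t)E(S_t)\xi_t. \tag{B.5}$$

For fixed $\lambda$, the variable $|H_\lambda(\xi_t)[E(1)\xi_t,\dots,E(M)\xi_t]|$ dominates $|r_t|$. By the continuous mapping theorem it converges in distribution to $|\bar H_\lambda(\bar\xi)\bar U(\bar\xi)|$. It is bounded in $L^\gamma$ by Lemma 2, and $\gamma>2$, so its $L^2$ norm converges too. Hence
$$\limsup\|r_t\|_2\le\delta(\lambda):=\|\bar H_\lambda(\bar\xi)\bar U(\bar\xi)\|_2<\infty.$$
By (B.1), (B.2) and dominated convergence, $\delta(\lambda)\to0$ as $\lambda\to\infty$.

*Step 2: the labels and the transition matrix.* Use $\lambda_1,\lambda_2,\lambda_3$ at dates $t-1,t,t+1$. In $E[w_{t-1}\otimes w_t\otimes w_{t+1}]$, replace each factor by the first term of (B.5), starting with the latest date. The noise terms vanish by (B.3). By Lemma 2 and the Cauchy–Schwarz inequality, the total error is at most
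$$C\rho\big[(1+\lambda_1)(1+\lambda_2)\delta(\lambda_3)+(1+\lambda_1)\delta(\lambda_2)+\delta(\lambda_1)+o(1)\big].$$
Choosing $\lambda_1$ large, then $\lambda_2$, and then $\lambda_3$ makes the limit of the bracket arbitrarily small. For each fixed choice, (B.4) applies to the functions (5). It follows that
$$E\big[(Ne_{S_{t-1}})_i(Ne_{S_t})_j(Ne_{S_{t+1}})_l\big]=\mu_i(Q)Q_{ij}Q_{jl}+o(\rho). \tag{B.6}$$

We now use the simultaneous diagonalization argument for three-way arrays (Anandkumar, Hsu and Kakade, 2012; Bonhomme, Jochmans and Robin, 2016). Let $N_j$ be the diagonal matrix formed from row $j$ of $N$. Put $L=N\operatorname{diag}(\mu(P))P$ and $L'=\operatorname{diag}(\mu(Q))Q$. Then (B.6) reads
$$LN_jPN^\top=L'e_je_j^\top Q+o(\rho).$$
Since $\sum_jN_j=I_M$, summing over $j$ gives $LPN^\top=L'Q+o(\rho)$. The matrix $L'Q$ has a bounded inverse, so $N$ and $L$ eventually do too. Multiplying on the right by $(LPN^\top)^{-1}$ yields
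$$LN_jL^{-1}=L'e_je_j^\top L'^{-1}+o(\rho).$$

The first term on the right is idempotent with trace one. Hence $N_{js}^2-N_{js}=o(\rho)$, and each row of $N$ sums to $1+o(\rho)$. The columns also sum to one, so $N$ is within $o(\rho)$ of a permutation matrix. Relabel the true regimes so that (B.5) holds with $N=I_M+o(\rho)$. Then (B.6) gives $Q=P+o(\rho)$.

*Step 3: the coefficients.* Fix $i\in I$ and $s$. Let $a=a_i(s)$, and let $b$ be the corresponding row of $B(s)$. If $a\ne b$, take $v=(a-b)/|a-b|$ in (6). By (B.5), (B.3) and Step 2,
$$\Big|(1+\lambda)E\psi_t-E\big[1\{S_t=s\}(y_{it}-b^\top X_t)v^\top X_t\big]\Big|\le C\rho\,\delta(\lambda)+o(\rho).$$
By (2), (A3) and (A4),
$$E\big[1\{S_t=s\}(y_{it}-b^\top X_t)v^\top X_t\big]=|a-b|\,E\big[P_{S_{t-1}s}(v^\top X_t)^2\big]\ge K^{-3}|a-b|. \tag{B.7}$$
Apply (B.4) for fixed $\lambda$, and then let $\lambda\to\infty$. This gives $|a-b|=o(\rho)$.

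We have found a labelling in which $\max_s|B(s)-A_I(s)|+|Q-P|=o(\rho)$. This contradicts the definition of $\rho$. ∎

For the last lemma, label the true regimes so as to attain $\rho(\theta)$. Put $\varrho(\psi)=\rho(\theta)$ for a function (5), and $\varrho(\psi)=\rho(\theta)+|b-a_i(s)|$ for a function (6).

**Lemma 4.** *Let $J$ and $T$ satisfy the conditions of Theorem 3, with $C_0$ large enough. With probability at least $1-1/T$, simultaneously for all $\theta\in\Theta$ and all functions (5) and (6),*
$$|\operatorname{med}(\psi)-E\psi_t|\le Cn^{-1/2}\big(1+\sqrt\tau\,\varrho(\psi)\big).$$
*The constant $C$ does not depend on $C_0$.*

*Proof. Variance of a block average.* By (4),
$$w_t=w_t^0+H_\lambda(X_t)\big(A_I(S_t)-B(S_t)\big)X_t,\qquad w^0_t=e_{S_t}+H_\lambda(X_t)\varepsilon_{I,t}. \tag{B.8}$$
Let $\psi^0$ be $\psi$ with $w^0$, $P$ and $a_i(s)$ in place of $w$, $Q$ and $b$. The maps $Q\mapsto Q^{-1}$ and $Q\mapsto\mu(Q)$ are Lipschitz on the admissible set. Lemma 2 therefore gives $\|\psi_t^0\|_\gamma\le C$ and $\|\psi_t-\psi^0_t\|_\gamma\le C\varrho(\psi)$.

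For a function (6), condition (2) gives $E[\psi^0_t\mid\mathcal F_{t-1}]=0$. For a function (5), (B.3) splits $\psi^0_t$ into a term with mean zero given $\mathcal F_{t-2}$ and a bounded centered function of $(S_{t-1},S_t,S_{t+1})$. The terms with zero conditional mean are $\mathcal F_{t+1}$-measurable, so they are uncorrelated beyond lag two. The function of the chain has geometrically decaying autocovariances because $P_{ij}\ge1/K$. Thus $E\psi_t^0=0$, and a block average of $\psi^0$ has variance at most $C/n$.

For the remainder we use Davydov's (1968) inequality. It gives $|\operatorname{Cov}(Y,Y')|\le C\beta(j)^{1-2/\gamma}\|Y\|_\gamma\|Y'\|_\gamma$ for functions of stretches of the process that are $j$ dates apart. By (A1), a block average of $\psi-\psi^0$ has variance at most $C\tau\varrho(\psi)^2/n$. So a block average of $\psi$ has standard deviation
$$\operatorname{sd}(\psi)\le Cn^{-1/2}\big(1+\sqrt\tau\varrho(\psi)\big).$$

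*Uniformity.* We combine the median of means with a Vapnik–Chervonenkis bound, as in Depersin (2020). The data used by different blocks are at least $n-1$ dates apart. Their joint law is therefore within $J\beta(n-1)\le1/(2T)$, in total variation, of the law of $J$ independent copies (Yu, 1994). We may treat the blocks as independent at this cost.

Consider all events of the form "the block average of $\psi$ exceeds $u$" or "is below $u$", with $u\in\mathbb R$. There are at most $D^{Ck}$ choices of indices and supports. For each choice, the event depends on at most $Ck$ real parameters. We use Warren's bound: $N$ polynomials of degree at most $\ell$ in $j$ real variables take at most $(C\ell N)^j$ sign patterns in $\{-,0,+\}^N$ (Goldberg and Jerrum, 1995).

Fix the data in all $J$ blocks. The at most $CT$ polynomials $\det(G_0^\top G_0)(X_t)$ and $|U(X_t)|^2$ have bounded degree in the parameters, so they take at most $(CT)^{Ck}$ sign patterns. Given such a pattern, each block average minus $u$ is a fixed rational function of degree at most $Cn$. These $J$ functions take at most $(CnJ)^{Ck}$ sign patterns. The shatter coefficient $\mathcal S_J$ of the class of events is therefore at most $\exp(Ck\log(DT))$.

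By the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5), every event in the class has empirical frequency within $1/4$ of its probability, except with probability $8\mathcal S_Je^{-J/512}\le1/(2T)$.

Take $u=E\psi_t\pm3\operatorname{sd}(\psi)$. By Chebyshev's inequality each tail event has probability at most $1/9$, so it occurs in fewer than half of the blocks. Hence $|\operatorname{med}(\psi)-E\psi_t|\le3\operatorname{sd}(\psi)$. ∎

### B.1 Proof of Theorem 3

Work on the event of Lemma 4. Expectations are taken with the parameters held fixed. By enlarging $C_0$, we can make $\tau/n$ as small as needed.

**Proof of (1).** Every $\psi\in\Psi(\theta^*)$ has $\psi=\psi^0$, so $E\psi_t=0$ and $\varrho(\psi)=0$. The first-stage criterion is thus at most $Cn^{-1/2}$ at $\theta^*$, and hence also at $\hat\theta$. For $\psi\in\Psi(\hat\theta)$ we have $\varrho(\psi)\le2\rho(\hat\theta)$. Lemmas 3 and 4 give
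$$c\,\rho(\hat\theta)\le Cn^{-1/2}+C\sqrt{\tau/n}\,\rho(\hat\theta).$$
So $\rho(\hat\theta)\le Cn^{-1/2}$. Fix a labelling that attains $\rho(\hat\theta)$. The bound for $\hat P$ follows.

Now consider (6) with $\theta=\hat\theta$, $\lambda=0$ and any equation $i\le d$. By (B.8), (B.3) and Lemma 2, uniformly in $b$ and $v$,
$$\Big|E\psi_t-E\big[1\{S_t=s\}(y_{it}-b^\top X_t)v^\top X_t\big]\Big|\le C\rho(\hat\theta)\le Cn^{-1/2}.$$
The second expectation vanishes at $b=a_i(s)$. By Lemma 4, the second-stage criterion is at most $Cn^{-1/2}$ there, and hence also at $\hat a_i(s)$. If $\hat a_i(s)\ne a_i(s)$, take $v$ in the direction of $a_i(s)-\hat a_i(s)$. Then (B.7) and Lemma 4 give
$$K^{-3}|\hat a_i(s)-a_i(s)|\le Cn^{-1/2}+C\sqrt{\tau/n}\,|\hat a_i(s)-a_i(s)|.$$
Absorbing the last term and using $n\ge T/(4J)$ proves (1).

**Proof of (2).** By (1), every coefficient is estimated to within $\eta_T$. The estimate of a zero coefficient is therefore at most $\eta_T$ in absolute value, and the estimate of a nonzero coefficient exceeds $\eta_T$ in absolute value. ∎
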